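# A short proof of consistency for least squares estimation of correlation dimension in weak Bernoulli dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serinko (1994) proved that, for a class of weak Bernoulli dynamical systems whose correlation dimension exists, the empirical correlation integral has vanishing relative error at slowly shrinking radii, and deduced a consistent least squares estimator of the dimension. A short, self-contained proof of these theorems is given. It consists of a count of quadruples of time indices and a telescoping sum, and it uses neither the Hoeffding decomposition nor a moment bound for degenerate U-statistics. The hypotheses, all implied by the original ones, are a finite first moment, a finite generator with summable mixing coefficients, and one condition on approximation by cylinders.

*Key words and phrases.* Correlation integral, least squares, absolute regularity, V-statistic.

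## 1. Introduction

Let $T$ preserve a Borel probability measure $\mu$ with finite first moment on a closed set $\Omega\subseteq\mathbb R^d$, and write $X_i=T^i\omega$. Let $\rho$ be the Euclidean or the max metric. For $r>0$ and $x,y\in\mathbb R^d$, put $h_r(x,y)=1$ if $\rho(x,y)\le r$ and $h_r(x,y)=0$ otherwise. The correlation integral of Grassberger and Procaccia [11] and its empirical version are

$$
C(r)=\iint h_r\,d\mu\,d\mu,\qquad C_n(r)=\frac{2}{n(n-1)}\sum_{0\le i<j<n}h_r(X_i,X_j).
$$

The *correlation dimension*, when it exists, is $\nu=\lim_{r\to0^+}\log C(r)/\log r$.

One usually estimates $\nu$ by the least squares slope of $\log C_n(r)$ against $\log r$. At fixed radii this slope is in general asymptotically biased. Cutler [6] showed that the bias disappears along suitable families of radii tending to zero, and Serinko [13] gave a rate at which the radii may shrink with $n$. The main results of [13], its Theorems 1 and 3, are as follows. Suppose that $\nu$ exists, that four assumptions on mixing and approximation hold, and that $r_n\to0$ with $\limsup b_n/r_n<\infty$, where

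$$
b_n=\max\big\{(\lambda_n/n)^{2/(3(\nu+\varepsilon_0))},\ n^{-1/(2(\nu+\varepsilon_1))}\big\}. \tag{1}
$$

Here $\varepsilon_0,\varepsilon_1>0$, and $\lambda_n$ is a partial sum of covariance bounds. Then $C_n(r_n)/C(r_n)\to1$ in measure. Moreover, for $\delta<\min\{3\varepsilon_0/4,\varepsilon_1\}$, the random error of the slope, fitted at Cutler's radii, is $o(r_n^{\delta}|\log r_n|^{-1/2})$ in measure.

The proof in [13] splits $C_n$ into a linear and a degenerate part by Hoeffding's decomposition [12]. The linear part takes two covariance lemmas. The degenerate part rests on a moment inequality imported from Denker and Keller [7, 8], in the line of work begun by Yoshihara [14]. Hoeffding's decomposition also underlies later treatments of U-statistics under absolute regularity [1, 4, 10].

The proof below does not split $C_n$ in this way. It starts from a direct second moment bound for a kernel that depends on finitely many symbols (Lemma 2). The kernel $h_r$ is then written as a telescoping sum of such kernels. The $j$th term depends on $O(2^j)$ symbols and has mean absolute value $O(2^{-j})$, and these two factors cancel in the bound. Under Assumptions A and B of Section 3, the result is

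$$
\sup_{r>0}\mathbf E|C_n(r)-C(r)|=O(n^{-1/2}\log n). \tag{2}
$$

Both theorems follow quickly from (2). Assumption 3 of [13], the first entry in (1) and the restriction $\delta<3\varepsilon_0/4$ are not needed. Unlike the method of Denker and Keller, the argument gives no central limit theorem.

The ingredients have precedents. Lemma 1 is a standard consequence of absolute regularity; compare [14, Lemma 1] and [10, Lemma 5.1]. Sorting quadruples of times by their gaps is the method of [14]. It is applied directly to counts of close pairs by Barros, Liao and Rousseau [3] and by Baker and Todd [2]. The latter obtain almost sure results at smaller radii, for exponentially mixing interval maps under further conditions, including one on the scaling of $C$. Chazottes, Collet and Schmitt [5] bound the variance of a smoothed correlation sum for systems satisfying a Devroye inequality. Telescoping over finite windows is classical, and Giraudo [9] uses it, together with Hoeffding's decomposition, for U-statistics of functionals of independent variables. What is contributed here is the combination of the count and the telescoping sum, which suffices under the hypotheses of [13].

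Section 2 recalls the notions from ergodic theory. Section 3 states the assumptions and proves (2). The theorems are deduced in Section 4, and Section 5 treats two examples.

## 2. Background from ergodic theory

### 2.1. Partitions and mixing

Fix a finite measurable partition $\alpha$ of $\Omega$, and let $\alpha_p^q=T^{-p}\alpha\vee\dots\vee T^{-q}\alpha$. The partition is a *generator* if the $\alpha_0^q$ together generate the Borel $\sigma$-field up to null sets. It is *weak Bernoulli* if the mixing coefficients

$$
\beta_k=\sup_{p,q}\sum_{A\in\alpha_0^p}\ \sum_{B\in\alpha_{p+k}^{p+k+q}}|\mu(A\cap B)-\mu(A)\mu(B)|
$$

tend to zero. Expectation with respect to $\mu$ is denoted by $\mathbf E$.

A function on $\Omega^q$ has *depth* $l$ if it is constant on every product of atoms of $\alpha_0^l$. A tuple of times is *$l$-spread* if any two of its entries differ by more than $l$.

**Lemma 1.** *If $F:\Omega^q\to[-1,1]$ has depth $l$ and $(i_1,\dots,i_q)$ is $l$-spread, then*

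$$
\Big|\mathbf EF(X_{i_1},\dots,X_{i_q})-\int F\,d\mu^{q}\Big|\le\sum_{a<b}\beta_{|i_a-i_b|-l}.
$$

*Proof.* Relabel so that $i_1<\dots<i_q$. The left side is at most

$$
\Delta_q=\sum_{A_1,\dots,A_q\in\alpha_0^l}\Big|\mu\Big(\bigcap_{a\le q}T^{-i_a}A_a\Big)-\prod_{a\le q}\mu(A_a)\Big|.
$$

The sets $\bigcap_{a<q}T^{-i_a}A_a$ form a partition coarser than $\alpha_0^{i_{q-1}+l}$, and the sets $T^{-i_q}A_q$ form $\alpha_{i_q}^{i_q+l}$. Hence $\Delta_q\le\beta_{i_q-i_{q-1}-l}+\Delta_{q-1}$. Since $\Delta_1=0$, the lemma follows. □

### 2.2. Approximation by cylinders

Let $\pi_l:\Omega\to\mathbb R^d$ be the conditional expectation of the identity map given $\alpha_0^l$. If $\alpha$ is a generator, the martingale convergence theorem gives $\pi_lx\to x$ for almost every $x$. Put

$$
\psi_k^{(l)}=\sup_{r>0}\mathbf E\big|h_r(X_0,X_k)-h_r(\pi_lX_0,\pi_lX_k)\big|.
$$

The absolute value is $0$ or $1$, so this is the quantity called $\overline\psi_k^{(l)}$ in [13].

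## 3. Preliminary results

Two assumptions are used.

**Assumption A.** The partition $\alpha$ is a generator, and $\beta_*=\sum_{k\ge1}\beta_k<\infty$.

**Assumption B.** There is a sequence of positive integers $c_n\to\infty$ such that

$$
c_n=O(n^{1/2}),\qquad \sum_{k=0}^{n-1}\psi_k^{(c_n)}=O(n^{1/2}).
$$

Both follow from the hypotheses of [13]. Assumptions 1 and 2 there provide a generator with $\beta_k=O(k^{-1-\epsilon})$ for some $\epsilon>0$, which gives Assumption A. Assumption 4 there requires $\sum_{k<n}(\psi_k^{(c_n)})^{1/2}=o(n^{1/2})$ for every sequence $c_n\to\infty$ with $c_n=o(n^{1/2})$. This gives Assumption B, because $\psi\le\psi^{1/2}$.

The word "every" in Assumption 4 is not exploited here. The proof in [13] uses a single sequence of the form $[n^{1/2-\lambda}]$, and the bound [13, (126)] for the examples needs $c_n$ to grow at least logarithmically. Assumption B allows any one such sequence.

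For a bounded measurable function $f$ on $\Omega^2$, write

$$
Pf=\iint f\,d\mu\,d\mu,\qquad V_nf=\frac1{n^2}\sum_{0\le i,j<n}f(X_i,X_j).
$$

In this section, $u\lesssim v$ means $u\le Kv$ with $K$ depending only on the constants in Assumptions A and B.

**Lemma 2.** *Suppose that $\beta_*<\infty$, and let $f:\Omega^2\to[-1,1]$ have depth $l\ge1$. Then, for all $n\ge1$,*

$$
\big|\mathbf EV_n|f|-P|f|\big|\lesssim\frac ln, \tag{3}
$$

$$
\mathbf E(V_nf-Pf)^2\lesssim\frac1n\Big(1+l\,P|f|+\frac{l^2}{n}\Big). \tag{4}
$$

*Proof.* All times range over $\{0,\dots,n-1\}$. For fixed $a<b$, the sum of $\beta_{|i_a-i_b|-l}$ over the $l$-spread $q$-tuples is at most $2\beta_*n^{q-1}$. Also, at most $3l$ times lie within distance $l$ of a given one.

Apply Lemma 1 to $|f|$ for the spread pairs, and bound the error by $1$ for the other pairs. This shows that the left side of (3) is at most $(2\beta_*+3l)/n$.

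For (4) we may assume $Pf=0$. Indeed, replacing $f$ by $(f-Pf)/2$ preserves the hypotheses, divides the left side by $4$ and does not increase $P|f|$. Expand

$$
n^4(V_nf)^2=\sum_{i_1,i_2,i_3,i_4}f(X_{i_1},X_{i_2})\,f(X_{i_3},X_{i_4}).
$$

The function $f(x_1,x_2)f(x_3,x_4)$ has depth $l$ and integral zero. By Lemma 1, the spread quadruples contribute at most $12\beta_*n^3$ to the expectation.

Every other quadruple has $|i_a-i_b|\le l$ for one of the six pairs $a<b$. If $(a,b)\ne(1,2)$, bound the second factor by $1$. Given $(i_1,i_2)$, at most $3ln$ choices of $(i_3,i_4)$ satisfy $|i_a-i_b|\le l$, so the absolute values of these terms sum to at most $3ln^3V_n|f|$. If $(a,b)=(1,2)$, exchange the roles of the two factors. Thus

$$
\mathbf E(V_nf)^2\le\frac{12\beta_*}{n}+\frac{18\,l}{n}\,\mathbf EV_n|f|,
$$

and (4) follows from (3). □

**Proposition 1.** *Under Assumptions A and B, for all $n\ge2$ and $r>0$,*

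$$
\mathbf E|C_n(r)-C(r)|\lesssim n^{-1/2}\log n.
$$

*Proof.* Put $l_j=c_{4^j}$, so that $l_j\lesssim2^j$. Define $g_0=0$ and, for $j\ge1$,

$$
g_j(x,y)=h_r(\pi_{l_j}x,\pi_{l_j}y),\qquad f_j=g_j-g_{j-1}.
$$

Then $|f_j|\le1$, and $f_j$ has depth $\max\{l_j,l_{j-1}\}\lesssim2^j$.

*The increments are small.* Stationarity and Assumption B give, for $j\ge1$,

$$
\mathbf EV_n|h_r-g_j|\le\frac2n\sum_{k<4^j}\psi_k^{(l_j)}\lesssim2^{-j}\qquad(4^{j-1}\le n\le4^j). \tag{5}
$$

The bound $\mathbf EV_n|h_r-g_j|\lesssim2^{-j}$ is trivial for $j=0$. At $n=4^{j-1}$ it therefore applies to both $g_j$ and $g_{j-1}$, so $\mathbf EV_n|f_j|\lesssim2^{-j}$. By (3) with the same $n$,

$$
P|f_j|\lesssim2^{-j}. \tag{6}
$$

*The means converge to $C$.* As a function of $r$, $G_j(r)=Pg_j$ is the distribution function of $\rho(\pi_{l_j}x,\pi_{l_j}y)$ under $\mu\times\mu$. By (6), the $G_j$ converge uniformly on $(0,\infty)$, at rate $2^{-j}$, and so their limit is right continuous. Since $\pi_{l_j}x\to x$ almost everywhere, the limit agrees with $C$ at the continuity points of $C$. By right continuity it equals $C$. Hence

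$$
|Pg_j-C(r)|\lesssim2^{-j}. \tag{7}
$$

*Summation.* Given $n\ge2$, choose $J$ with $4^{J-1}<n\le4^J$, and write

$$
V_nh_r-C(r)=V_n(h_r-g_J)+\sum_{j=1}^J(V_nf_j-Pf_j)+\big(Pg_J-C(r)\big).
$$

By (5) and (7), the first and last terms have $\mathbf L^1$ norm $\lesssim2^{-J}\le n^{-1/2}$. By (4) and (6), for $j\le J$,

$$
\mathbf E(V_nf_j-Pf_j)^2\lesssim\frac1n\Big(1+2^j2^{-j}+\frac{4^j}{n}\Big)\lesssim\frac1n .
$$

Therefore $\mathbf E|V_nh_r-C(r)|\lesssim Jn^{-1/2}$. Finally, $J\lesssim\log n$ and $|V_nh_r-C_n(r)|\le1/n$. □

## 4. The main results

A cube $Q$ of positive measure can be cut into $N=O(r^{-d})$ pieces of diameter at most $r\le1$. The Cauchy–Schwarz inequality then gives $C(r)\ge\mu(Q)^2/N$. Thus $C$ is positive, and $0\le\nu\le d$ whenever $\nu$ exists.

Fix $\varepsilon_1>0$ and positive radii $r_n$ with

$$
r_n\to0,\qquad \limsup_{n\to\infty}\ \frac{n^{-1/(2(\nu+\varepsilon_1))}}{r_n}<\infty. \tag{8}
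$$

By (1), the radii allowed in [13] satisfy (8). Consequently, Theorems 1 and 2 below contain Theorems 1 and 3 of [13], respectively.

**Theorem 1.** *Suppose that Assumptions A and B hold, that $\nu$ exists and that (8) holds. Then, for all $a>0$ and $\kappa<\varepsilon_1$,*

$$
\sup_{r\ge ar_n}\mathbf E\Big|\frac{C_n(r)}{C(r)}-1\Big|=O(r_n^{\kappa}). \tag{9}
$$

*In particular, $(C_n(r_n)-C(r_n))/C(r_n)\to0$ in measure.*

*Proof.* Choose $\theta\in(0,1)$ with $\theta(\nu+\varepsilon_1)-\nu>\kappa$. By (8),

$$
n^{-1/2}\log n=O(n^{-\theta/2})=O\big(r_n^{\theta(\nu+\varepsilon_1)}\big).
$$

For $r\ge ar_n$, the definition of $\nu$ gives $C(r)\ge C(ar_n)=r_n^{\nu+o(1)}$. Dividing the bound of Proposition 1 by $C(r)$ proves (9). For the last assertion, take $a=1$ and $\kappa>0$, and apply Markov's inequality. □

The estimator is that of [13]. Fix $0<s<1$ and $a>0$ (the constant $r_0$ of [13]), and put

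$$
m_n=\frac12\Big(1+\frac{\log r_n}{\log s}\Big),\qquad M=[m_n],\qquad t_k=as^{2m_n-k}=ar_ns^{1-k}\quad(1\le k\le M).
$$

Here $M$ is of exact order $|\log r_n|$, and $n$ is taken so large that $M\ge2$. The points $\log t_k$ are equally spaced, so the least squares slope of $\log C_n(t_k)$ against $\log t_k$ is

$$
\hat\nu_n=\sum_{k=1}^Mw_k\log C_n(t_k),\qquad w_k=\frac{12\,\big(k-\frac{M+1}2\big)}{|\log s|\,M(M^2-1)}=O(M^{-2}).
$$

Since $\sum w_k\log t_k=1$, we have $\hat\nu_n=\nu+B_n+e_n$, with bias and random error

$$
B_n=\sum_{k=1}^Mw_k\big(\log C(t_k)-\nu\log t_k\big),\qquad e_n=\sum_{k=1}^Mw_k\log\frac{C_n(t_k)}{C(t_k)}.
$$

If some $C_n(t_k)$ vanishes, $\hat\nu_n$ and $e_n$ may be given any values.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $\delta<\varepsilon_1$,*

$$
r_n^{-\delta}\,|\log r_n|^{1/2}\,e_n\to0\quad\text{in measure.}
$$

*Proof.* Choose $\kappa$ with $\max\{\delta,0\}<\kappa<\varepsilon_1$, and let $D_n=\sum_{k}|C_n(t_k)/C(t_k)-1|$. Every $t_k$ is at least $ar_n$, so (9) gives $\mathbf ED_n=O(Mr_n^\kappa)$. Hence both $D_n$ and $r_n^{-\delta}|\log r_n|^{1/2}D_n$ tend to zero in measure. On the event $D_n\le\frac12$, the inequality $|\log u|\le2|u-1|$ for $u\ge\frac12$ gives $|e_n|\le2D_n\max_k|w_k|$. The weights are bounded, and the theorem follows. □

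Consistency also requires Cutler's observation [6] that $B_n\to0$, whose proof is included. The next statement is Corollary 1 of [13] without its extra hypothesis $\lambda_n=O(1)$.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\hat\nu_n\to\nu$ in measure. In particular, if Assumptions A and B hold and $\nu$ exists, then the choice $r_n=n^{-1/(2(d+\varepsilon_1))}$ gives a consistent estimator.*

*Proof.* Uniformly in $k$, we have $t_k\le as^{m_n}\to0$ and $|\log t_k|=O(M)$. By the definition of $\nu$, it follows that $\log C(t_k)-\nu\log t_k=o(M)$ uniformly in $k$. Since $\sum|w_k|=O(1/M)$, the bias $B_n$ tends to zero. Theorem 2 with $\delta=0$ gives $e_n\to0$ in measure. The stated choice of $r_n$ satisfies (8) because $\nu\le d$. □

## 5. Examples

The two systems considered in [13] satisfy Assumptions A and B. Both act on $[0,1]$, and their correlation dimensions are recorded in [6, 13].

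**Example 1** (The Cantor map). Let $T\omega=3\omega\bmod1$, let $\mu$ be the Cantor measure, and let $\alpha$ be the partition into thirds. Here $\nu=\log2/\log3$.

**Example 2** (The logistic map). Let $T\omega=4\omega(1-\omega)$, let $\mu$ be the arcsine law, and let $\alpha$ be the partition into halves. Here $\nu=1$. The increasing homeomorphism $\omega\mapsto(2/\pi)\arcsin\sqrt\omega$ fixes $\frac12$, carries $\mu$ to Lebesgue measure and conjugates $T$ to the tent map.

*Assumption A.* In both examples the partitions $T^{-i}\alpha$ are independent, so $\beta_k=0$ for $k\ge1$. Up to null sets, $\alpha_0^l$ consists of $N=2^{l+1}$ open intervals $A_1<\dots<A_N$, each of measure $1/N$. Their maximal length tends to zero as $l\to\infty$, so $\alpha$ is a generator.

*Assumption B.* We use a count like that in [13, Section 5]. Since $\pi_l$ maps each $A_i$ into itself, $h_r(x,y)$ and $h_r(\pi_lx,\pi_ly)$ can differ only on rectangles $A_i\times A_j$ on which $h_r$ is not constant.

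If the indicator of $\{y-x\le r\}$ is not constant on $A_i\times A_j$, then it equals $1$ on $A_{i'}\times A_{j'}$ whenever $i'>i$ and $j'<j$. So it is nonconstant on at most one rectangle for each value of $i+j$. The same holds for $\{x-y\le r\}$. Thus $h_r$ is nonconstant on at most $4N$ rectangles.

For $k>l$, the pair $(X_0,X_k)$ falls in each rectangle with probability $N^{-2}$. Therefore $\psi_k^{(l)}\le4/N=2^{1-l}$, and

$$
\sum_{k=0}^{n-1}\psi_k^{(l)}\le l+1+n\,2^{1-l}.
$$

Assumption B holds with $c_n=[n^{1/2}]$.

*Consistency.* By Corollary 1, the estimator with $r_n=n^{-1/(2(1+\varepsilon_1))}$ is consistent in both systems, for every $\varepsilon_1>0$.

## References

[1] Arcones, M. A. (1998). The law of large numbers for U-statistics under absolute regularity. *Electron. Comm. Probab.* **3** 13–19.

[2] Baker, S. and Todd, M. (2026). Pair correlation statistics for dynamical systems. arXiv:2606.17880.

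[3] Barros, V., Liao, L. and Rousseau, J. (2019). On the shortest distance between orbits and the longest common substring problem. *Adv. Math.* **344** 311–339.

[4] Borovkova, S., Burton, R. and Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to U-statistics and dimension estimation. *Trans. Amer. Math. Soc.* **353** 4261–4318.

[5] Chazottes, J.-R., Collet, P. and Schmitt, B. (2005). Statistical consequences of the Devroye inequality for processes. Applications to a class of non-uniformly hyperbolic dynamical systems. *Nonlinearity* **18** 2341–2364.

[6] Cutler, C. D. (1991). Some results on the behavior and estimation of the fractal dimensions of distributions on attractors. *J. Statist. Phys.* **62** 651–708.

[7] Denker, M. and Keller, G. (1983). On U-statistics and v. Mises' statistics for weakly dependent processes. *Z. Wahrsch. Verw. Gebiete* **64** 505–522.

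[8] Denker, M. and Keller, G. (1986). Rigorous statistical procedures for data from dynamical systems. *J. Statist. Phys.* **44** 67–93.

[9] Giraudo, D. (2019). Limit theorems for U-statistics of Bernoulli data. arXiv:1904.07296.

[10] Giraudo, D. (2026). Functional central limit theorems for U-statistics of β-mixing data. arXiv:2605.30999.

[11] Grassberger, P. and Procaccia, I. (1983). Measuring the strangeness of strange attractors. *Phys. D* **9** 189–208.

[12] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[13] Serinko, R. J. (1994). A consistent approach to least squares estimation of correlation dimension in weak Bernoulli dynamical systems. *Ann. Appl. Probab.* **4** 1234–1254.

[14] Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* **35** 237–252.
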